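# Deinterleaving a Markov Chain from an Arbitrary Sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

Many data streams are random interleavings of independent streams over one alphabet, with no record of which symbol came from where. Often we have a model for one of the streams and none for the rest. Known guarantees for deinterleaving require a model of every stream, and either disjoint alphabets or only two Markov chains. We show that a Markov chain can be learned from its interleaving with a completely arbitrary sequence, which may use the same symbols and supply most of the data. Since that sequence can contain Markov chains of its own, the answer is in general a short list. Suppose the chain supplies a fraction $w$ of the symbols and has a nonzero eigenvalue bounded away from 1. Then we find a list of size $O(1/w)$ in polynomial time with exponent $O(1/w)$, and both orders are optimal. For a natural class of chains we also determine the exact threshold: a list of size $L$ suffices when $w>2/(L+2)$ and cannot suffice when $w<2/(L+2)$. In particular, unique recovery begins at $w=2/3$. The algorithm continues lagged statistics to negative time, where the memory of the chain is amplified into a very small root of a generating function.

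## 1 Introduction

System logs, network traces and radar intercepts merge the output of several processes into one unlabeled record. We may know that one of these processes follows a simple protocol and want to learn its transition probabilities. The remaining traffic can come from any number of sources, change over time, and use the same symbols as the protocol. It is rarely realistic to model all of it.

To formalize this, let $Y_1,Y_2,\dots$ be a stationary ergodic Markov chain with unknown transition matrix $P$ on an unknown subset of $[n]$. Let $z_1,z_2,\dots$ be any sequence over $[n]$, called the *host*. At each step an independent coin decides whether we see the next symbol of the chain (with unknown probability $w$) or the next symbol of the host. We observe only the resulting stream $X_1,X_2,\dots$. The host may be chosen with knowledge of $w$ and $P$, but independently of the coins and of the trajectory $Y$.

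When the host is made of further Markov chains, this is the problem of Batu, Guha and Kannan [2]. To our knowledge, even that case has no guarantee in the literature for three chains with overlapping states.

In this paper, we give an algorithm that works for every host and every ergodic chain that is not i.i.d. Its cost is governed by a rate $\gamma$, which can be taken to be $w(1-\operatorname{Re}\lambda)$ for any eigenvalue $\lambda\notin\{0,1\}$ of $P$. Whenever
$$L\gamma>2(1-w),$$
the algorithm returns at most $L$ candidates, one of which is within $\epsilon$ of $(w,P)$. With $L=\lceil 4/\gamma\rceil$ it uses $(nB/\epsilon)^{O(1/\gamma)}$ time and symbols, where $B$ is a condition number. Only one eigenvalue has to be far from 1, so the chain may mix slowly. For example, every chain without self-loops admits $\gamma=w$.

We prove that the displayed condition is sharp for $\gamma=w$, and that the exponent must grow linearly in $1/w$. We do not claim optimality when $\gamma$ is much smaller than $w$.

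**Outline.** The algorithm first extracts certain cumulants of the chain from the roots of a generating function, and then solves for $w$ and $P$. Section 2 introduces word series and the condition on the chain. Section 3 gives the extraction algorithm and discusses related models. Section 4 recovers the chain and states the main result, Theorem 4.2. Section 5 gives the lower bounds. Proofs are deferred to the appendices.

## 2 Preliminaries

A *series* $A$ assigns a number to each word over $[n]$. It has *rate* $\beta$ if $A\ge0$, $A(\emptyset)=1$ and $\sum_c A(uc)=\beta A(u)$ for every word $u$. For $\beta>0$, this says that $A(u)/\beta^{|u|}$ is the probability that some process begins with $u$. The *shuffle product* is the commutative and associative operation
$$(A\star A')(u)=\sum_{I\subseteq[|u|]}A(u_I)\,A'(u_{I^c}).$$
We extend a series multilinearly to words whose letters are vectors in $\mathbb C^n$. Thus the all-ones vector $\mathbf 1$ acts as a wildcard. We write
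$$A(e^{v_1}\cdots e^{v_p})=\sum_{m_1,\dots,m_p\ge0}\frac{A(v_1^{m_1}\cdots v_p^{m_p})}{m_1!\cdots m_p!},$$
where $v^m$ is $v$ repeated $m$ times. Vector norms are $\ell_\infty$ norms.

**Fact.** Let $A,A'$ have rates $\beta,\beta'$, and let $g=e^{v_1}\cdots e^{v_p}$.

1. (Interleaving) $A\star A'$ has rate $\beta+\beta'$. It describes the interleaving of the two processes, run independently and selected with probabilities proportional to their rates.
2. (Factorization) $(A\star A')(g)=A(g)A'(g)$.
3. (Growth) $|A(g)-1|\le\exp(\beta\sum_i\|v_i\|)-1$, and $A(ge^{t\mathbf 1})=e^{\beta t}A(g)$.

Let the chain have state set $S$ and stationary distribution $\pi$. Put $\rho=w\pi$, $W=wP$ and $F_{cd}=\rho_cW_{cd}$, with entries outside $S$ read as zero. The chain has the rate-$w$ series
$$M(c_1\cdots c_m)=\rho_{c_1}W_{c_1c_2}\cdots W_{c_{m-1}c_m}.$$
We measure its memory by the $S\times S$ matrices
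$$K(T)=e^{T(wI-W)}(W-\mathbf 1\rho^\top).$$

**Definition 2.1.** The source $(w,P)$ is *$(\gamma,B)$-regular* if $\rho_c\ge1/B$ for all $c\in S$, the total variation mixing time of $P$ is at most $B$, and $\max_{c,d}|K(T)_{cd}|\ge e^{\gamma T}/B$ for all $T\ge0$.

**Lemma 2.2.** The last condition holds in each of the following cases.

1. $P$ has an eigenvalue $\lambda\notin\{0,1\}$, $\gamma=w(1-\operatorname{Re}\lambda)$ and $B\ge n/(w|\lambda|)$.
2. $P$ has zero diagonal, $\gamma=w$ and $B\ge n^2/w$.
3. $P\neq\mathbf 1\pi^\top$, $\gamma>0$ is small enough and $B$ is large enough.

Only i.i.d. sources are excluded, and these can be absorbed into an i.i.d. host.

From the stream we compute the empirical series
$$\hat G(v_1\cdots v_m)=\frac1N\sum_{i=0}^{N-1}\prod_{j=1}^m v_j(X_{i+j}).$$
It is close to a shuffle product even though the host need not be stationary.

**Lemma 2.3.** There is a series $Q$ of rate $1-w$, depending only on the host and the coins, such that $G=M\star Q$ satisfies
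$$\mathbb E\,|(\hat G-G)(v_1\cdots v_m)|=O\big(2^m\sqrt{(m+B)/N}\big)$$
for all fixed vectors with $\|v_j\|\le1$.

We will use nothing about $Q$ except its rate.

## 3 Extracting the cumulants of one source

By factorization, the Taylor coefficients of $\log G$, which are cumulants, are sums of a term from the chain and a term from the host. An arbitrary host can distort these sums, so we cannot use them directly. However, it cannot remove a zero of $M$. In this section we create such zeros near the origin and read the cumulants of the chain from their positions.

Throughout Sections 3 and 4, the source is $(\gamma,B)$-regular and $\epsilon\in(0,1)$. The integer $L\ge1$ and the slack $\Delta>0$ satisfy
$$\gamma-\Delta\ge 2(1-w)/L.\tag{1}$$
For a large absolute constant $C$, set
$$R=\frac{10nBL}{\epsilon},\qquad r=R^{-C},\qquad T=\frac{20}{\Delta}\ln\frac1r,\qquad \sigma=e^{-(\gamma-\Delta/2)T}.$$
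Exponents written as $R^{O(1)}$ do not depend on $C$. The unknown quantity $\Lambda=\max_{c,d}|K(T)_{cd}|$ satisfies
$$\Lambda\ge r^{-20}/B,\qquad \sigma\le r^{10},\qquad \Lambda\sigma\ge r^{-10}/B.\tag{2}$$

### 3.1 Small roots at negative time

For $t>0$, the number $e^{-t}G(ge^{t\mathbf 1}g')$ describes two patterns separated by a Poisson gap of mean $t$. The memory of the chain decays across this gap. But the expression is an entire function of $t$, and at negative $t$ the memory grows instead.

Fix $h\in[-1,1]^n$. For $y=(y_1,y_2,y_3)\in\mathbb C^{3n}$, let $g=e^{y_1}e^{y_2}e^{y_3}$ and
$$f_y(s)=e^{T}\,G(g\,e^{-T\mathbf 1}e^{sh}).\tag{3}$$
Then $f_y=f_y^Mf_y^Q$. The two factors are defined in the same way from $M$ and $Q$, with prefactors $e^{wT}$ and $e^{(1-w)T}$.

**The two factors.** For a vector $x$, let $M_x(\emptyset)=0$ and $M_x(c_1\cdots c_m)=M(c_1\cdots c_m)x_{c_m}$. Put
$$x=K(T)h,\qquad U(y)=M_x(g)/M(g).$$

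**Lemma 3.1.** On $\|y\|\le1/10$ the function $U$ is analytic and bounded by $n\Lambda$. For such $y$ and $|s|\le1$,
$$\Big|\frac{f^M_y(s)}{M(g)}-1-sU(y)\Big|\le|s|+2n\Lambda|s|^2.\tag{4}$$
Moreover, $f_y^Q$ has at most $L-1$ zeros in $|s|<\sigma$.

Intuitively, the chain has a root near $-1/U(y)$, whose size is roughly $e^{-\gamma T}$ or less. The host factor is close to 1 at the origin and is $O(e^{2(1-w)T})$ on the unit disc. It can therefore have only about $2(1-w)/\gamma$ roots that are this small.

**Locating the root.** Let $\hat f_y$ be the polynomial obtained from (3) by using $\hat G$ and keeping words of length at most $\ell$. Take its $L$ nonzero roots of least modulus, breaking ties by a fixed rule, and discard those outside $|s|\le\sigma/2$. Let $\mathcal L(y)$ consist of 0 and the numbers $-1/\hat s$ for the remaining roots $\hat s$. Put
$$H=e^{2T+4},\qquad \delta=\frac1{16H^2}\Big(\frac{r^4}{30L}\Big)^L.$$

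**Lemma 3.2.** Suppose $\|y\|\le1/10$ and $|\hat f_y-f_y|\le\delta$ on the unit disc. Then $\mathcal L(y)$ has an element within $3n\Lambda r^4$ of $U(y)$. If $|U(y)|\ge\Lambda r^4$, this element can be taken to be nonzero.

We count arithmetic operations and treat roots of univariate polynomials as exact. Relative precision $r^4$, which is attainable in polynomial time, would change only constants.

### 3.2 From lists of roots to cumulants

For $j\le3$, let $U(c_1\cdots c_j)$ be the coefficient of $y_{1,c_1}\cdots y_{j,c_j}$ in $U(y)$. Up to an additive constant, $U(y)$ equals $\partial_s\log f^M_y(0)$. So these coefficients are cumulants of the chain alone.

To compute them we must choose consistently from the lists at different points $y$. We guess the correct element at one random point, and propagate the guess along random circles through that point. On each circle $U$ is nearly a cubic polynomial, and a different cubic that fits the lists is unlikely to agree with it at the base point.

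Let $J=4\lceil1/r\rceil$, let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis, and let $\mathbf e_0=0$.

**Algorithm 1 (ExtractCumulants).**

1. Draw $h$ uniformly from $[-1,1]^n$. Draw independent standard complex Gaussian vectors $\xi,\xi^\circ\in\mathbb C^{3n}$.
2. For each $c\in\{0,\dots,n\}^3$, put $\xi^c=\xi^\circ-(\mathbf e_{c_1},\mathbf e_{c_2},\mathbf e_{c_3})$ and
$$y^c(\zeta)=\tfrac r2\big((\xi+\xi^c)+\zeta(\xi-\xi^c)\big).$$
Compute $\mathcal L(y^c(\zeta))$ at all $J$-th roots of unity $\zeta$. Note that $y^c(1)=r\xi$.
3. For each nonzero $\omega\in\mathcal L(r\xi)$, output one table $\hat U$ as follows.
   - For each $c$, consider the polynomials $q$ of degree at most 3 with $q(1)=\omega$ and $q(\zeta)\in\mathcal L(y^c(\zeta))$ for $\zeta=i,-1,-i$. Among these, let $q^c$ minimize
   $$\operatorname{cost}(q)=\max_{\zeta^J=1}\operatorname{dist}\big(q(\zeta),\mathcal L(y^c(\zeta))\big).$$
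   - For $j\le3$, set
   $$\hat U(c_1\cdots c_j)=(2/r)^j\sum_{I\subseteq[j]}(-1)^{j-|I|}\,[\zeta^j]\,q^{c^I}.$$
   Here $c^I$ has entries $c_i$ for $i\in I$ and 0 elsewhere, and $[\zeta^j]$ extracts a coefficient.

**Theorem 3.3.** Take $\ell=\Theta((L+1/\Delta)\ln R)$ and $N=R^{\Theta(L+1/\Delta)}$, with large enough constants. Algorithm 1 runs in time $R^{O(L+1/\Delta)}$ and outputs at most $L$ tables. With probability at least $1-5/R$, the number $\nu=\max_c|U(c)|$ is positive and one table satisfies
$$|\hat U(u)-U(u)|\le r^{1/4}\nu\qquad(1\le|u|\le3).$$

### 3.3 Related models

Batu, Guha and Kannan [2] introduced the inference of interleaved Markov chains. They treat disjoint state sets, and two overlapping chains under an additional condition. Seroussi, Szpankowski and Weinberger [13] prove consistency of penalized likelihood for finite-memory sources on disjoint alphabets, and leave overlapping alphabets aside as a harder problem. Their switch may have memory, whereas ours does not. Pinsolle et al. [11] treat renewal sources, again on disjoint alphabets. The methods for shared alphabets in [8, 10] come without consistency guarantees. All of these works model every source. Lacour and Vandekerkhove [7] study a semiparametric mixture in time of a reference process and an unknown one. In our setting neither source is known.

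In mixtures of trajectories [6], each observed trajectory comes from a single chain. In our setting consecutive symbols need not share a source. Returning a list when most of the data is untrusted is the approach of list-decodable learning [1, 3].

The two-stage scheme of extracting one component's cumulants and then fitting that component alone is due to Ge and Zou [4]. They consider sums of random vectors and use a second view to cancel the other components. We have a single view.

Several other ingredients are classical. The factorization in Section 2 is a basic property of shuffles [12]. Zeros of a transform were used for blind deconvolution by Lane and Bates [9]. Extrapolating Poissonized statistics with alternating weights goes back to Good and Toulmin [5]. Decoding along random curves from one guessed value follows Sudan, Trevisan and Vadhan [14]. Theorem 5.2 uses moment matching, as lower bounds for finite mixtures do [15].

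## 4 Using the cumulants to learn the chain

### 4.1 Method of moments

Comparing coefficients in $M_x(g)=U(y)M(g)$ gives $U(c)=\rho_cx_c$ and
$$M_x(cd)=U(cd)+U(c)\rho_d+U(d)\rho_c,\tag{5}$$
$$\begin{aligned}M_x(bcd)={}&U(bcd)+U(bc)\rho_d+U(bd)\rho_c+U(cd)\rho_b\\&+U(b)F_{cd}+U(c)F_{bd}+U(d)F_{bc}.\end{aligned}\tag{6}$$
The vector $x$ is unknown and may vanish on most states. Even so, these equations determine the entire chain. This is why a single amplified eigenvalue is enough.

**Lemma 4.1.** Suppose $\nu>0$ and $|\hat U(u)-U(u)|\le\eta\nu$ for $1\le|u|\le3$, where $\eta$ is at most a small absolute constant. From $\hat U$ and $\eta$ we can compute every $\rho_c$ and $F_{cd}$ to within $O(\eta^{1/8})$ in polynomial time.

Call a candidate $(\hat w,\hat P)$ *$\epsilon$-close* to $(w,P)$ if it has the same state set, $|\hat w-w|\le\epsilon$ and $\max_{c,d}|\hat P_{cd}-P_{cd}|\le\epsilon$.

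**Theorem 4.2.** There is an algorithm that, given $n,B,\gamma,L,\Delta,\epsilon$, uses
$$(nBL/\epsilon)^{O(L+1/\Delta)}$$
time and symbols of the stream, and outputs at most $L$ candidates. For every $(\gamma,B)$-regular source satisfying (1) and every host, with probability at least $1-\epsilon$ some candidate is $\epsilon$-close to the source.

The choice $L=\lceil4/\gamma\rceil$, $\Delta=\gamma/2$ always satisfies (1). If $\gamma>2(1-w)$ we may take $L=1$, and the chain is recovered uniquely. For $\gamma=w$, a positive slack exists exactly when $w>2/(L+2)$.

### 4.2 Streams made only of Markov chains

In the setting of [2], each chain can treat the others as its host. All the small roots then belong to true chains, so there are no spurious candidates.

**Corollary 4.3.** Suppose the stream interleaves an unknown number of independent $(\gamma,B)$-regular sources with arbitrary overlap, and possibly an i.i.d. source. Take $L=\lceil4/\gamma\rceil$ and $\Delta=\gamma/2$. With probability at least $1-\epsilon$, each regular source has an $\epsilon$-close candidate, and each candidate is $\epsilon$-close to a regular source.

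## 5 Lower bounds

One might expect a chain that supplies more than half of the symbols to be unique. This is false. Almost half the rate of a chain with weak memory can be split off as an i.i.d. stream, so the host can imitate such a chain at about half its rate.

**Theorem 5.1.** Let $L\ge1$ and $0<w<2/(L+2)$. There are $L+1$ distinct two-state sources of rate $w$, all $(w,B)$-regular for some $B$, and a random host for each, such that the $L+1$ streams have the same law.

Consequently, for small $\epsilon$, no algorithm with list size $L$ succeeds on every host with probability above $L/(L+1)$, however long the stream. With Theorem 4.2, this places the threshold for $\gamma=w$ at exactly $2/(L+2)$.

A longer list does not remove the need for an exponent of order $1/w$.

**Theorem 5.2.** For each integer $k\ge2$ there is $c_k>0$ with the following property. Suppose an algorithm with list size $L$ finds an $\epsilon$-close candidate with probability at least $3/4$, for every host and every $(1/k,16k)$-regular two-state source of rate $1/k$. If $L\epsilon\le c_k$, it needs at least $\frac18\big(c_k/(L\epsilon)\big)^k$ symbols.

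## A Details for Section 2

**Proof of the Fact.** For the first part, condition on the set of positions given to the first process. For the second, there are $\prod_i\binom{m_i}{k_i}$ ways to select $k_i$ of the $m_i$ copies of each $v_i$, and these binomial coefficients split the factorials. The third follows from $\sum_{|u|=m}A(u)=\beta^m$ and $A(u\mathbf 1)=\beta A(u)$. The same bound gives absolute convergence. ∎

**Proof of Lemma 2.2.** A right eigenvector with eigenvalue $\lambda\ne1$ is annihilated by $\pi^\top$. Hence $K(T)$ has the eigenvalue $w\lambda e^{Tw(1-\lambda)}$. The spectral radius is at most $n$ times the largest absolute entry, which proves the first case.

If $P$ has zero trace, its eigenvalues other than 1 sum to $-1$. One of them has real part at most $-1/n$, so the second case follows from the first.

In the third case, the range of $K(0)$ is nonzero, invariant under $P$ and annihilated by $\pi^\top$. It contains a complex eigenvector $v=K(0)v'$ with eigenvalue $\lambda\ne1$, so $\operatorname{Re}\lambda<1$. Then $K(T)v'=e^{Tw(1-\lambda)}v$, which gives the required growth. ∎

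**Proof of Lemma 2.3.** Let $p_i$ and $q_i$ count the host symbols and chain symbols among the first $i$ steps. Define
$$Q(u)=(1-w)^{|u|}\,\frac1N\sum_{i<N}\mathbb 1\{z_{p_i+1}\cdots z_{p_i+|u|}=u\}.$$
This series has rate $1-w$ for every outcome of the coins.

For $I\subseteq[m]$, let $\chi_I(i)$ indicate that among steps $i+1,\dots,i+m$ the chain is selected exactly at the offsets in $I$. Let $a_I(q)$ be the product of the $v_j$, $j\in I$, evaluated in order at $Y_{q+1},Y_{q+2},\dots$, and let $\mu_I$ be its mean. Define $b_I(p)$ in the same way from $I^c$ and the host. Then $N(\hat G-G)(v_1\cdots v_m)$ is the sum over $I$ of
$$\sum_{i<N}b_I(p_i)\chi_I(i)\big(a_I(q_i)-\mu_I\big)+\mu_I\sum_{i<N}b_I(p_i)\big(\chi_I(i)-\mathbb E\chi_I(i)\big).$$

The first sum vanishes if $I$ is empty. Otherwise, distinct $i$ with $\chi_I(i)=1$ have distinct $q_i$, because chain symbol number $q_i+1$ appears at step $i+\min I$. Windows of the chain that are separated by $t$ steps have covariance $O(2^{-\lfloor t/B\rfloor})$. So, given the coins, the first sum has second moment $O(N(m+B))$.

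In the second sum, term $i$ has mean zero given the first $i$ coins, and it depends only on the first $i+m$ coins. Terms at distance at least $m$ are therefore orthogonal, and the second moment is $O(Nm)$. Summing over the $2^m$ sets $I$ proves the lemma. ∎

## B Details for Section 3

### B.1 Small roots at negative time

We first analyze the two factors, and then show that the root of the chain survives estimation error.

**Proof of Lemma 3.1.** For $\|y\|\le1/10$, each of $M(g),Q(g),G(g)$ is within $e^{0.3}-1<1/2$ of 1. The same calculation gives $|M_v(g)|\le\|v\|/2$, so
$$|M_v(g)/M(g)|\le\|v\|\qquad\text{for every }v.\tag{7}$$
Since $\|x\|\le n\Lambda$, the claims about $U$ follow.

For $m\ge1$, put $v_m=\operatorname{diag}(h)(W\operatorname{diag}(h))^{m-1}\mathbf 1$, with $h$ restricted to $S$. Then $v_1=h$ and $\|v_m\|\le1$. We have $M(\mathbf 1^jh^m)=w^j\rho^\top v_m$. For a word $u$ ending in $c\in S$, we have $M(u\mathbf 1^jh^m)=M(u)(W^{j+1}v_m)_c$. Also $e^{T(wI-W)}W=K(T)+\mathbf 1\rho^\top$. Summing over $j$ gives
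$$e^{wT}M(ge^{-T\mathbf 1}h^m)=M(g)\,\rho^\top v_m+M_{K(T)v_m}(g).$$
After division by $M(g)$, this equals $\rho^\top h+U(y)$ for $m=1$. By (7), it has modulus at most $1+n\Lambda\le2n\Lambda$ for every $m$. Multiplying by $s^m/m!$ and summing proves (4).

By the growth property, $f^Q_y(0)=Q(g)$, and $|f^Q_y|\le e^{2(1-w)T+4}$ on the unit disc. If $f_y^Q$ had $L$ zeros in $|s|<\sigma$, counted with multiplicity, then Jensen's formula and (1) would give
$$\tfrac12\le|f_y^Q(0)|\le\sigma^Le^{2(1-w)T+4}\le e^{4-L\Delta T/2}=e^4r^{10L}.$$
This is false for large $C$. ∎

**Proof of Lemma 3.2.** Write $U=U(y)$. If $|U|<\Lambda r^4$, the element 0 works. Assume $|U|\ge\Lambda r^4$.

*The exact root.* On $|s|=\sigma$, (2) gives $|1+sU|\ge\sigma\Lambda r^4/2$. The right side of (4) is at most $\sigma\Lambda(Br^{20}+2nr^{10})$, which is smaller. By Rouché's theorem, $f_y^M$ has exactly one zero $s_1$ in $|s|<\sigma$.

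On the circle $|1+sU|=r^4$ we have $|s|\le2/(\Lambda r^4)\le\sigma/8$. There the right side of (4) is at most $10nBr^{12}<r^4$. A second application of Rouché's theorem gives
$$|1+s_1U|<r^4,\qquad |s_1|\le\sigma/8.\tag{8}$$
By Lemma 3.1, the zeros of $f_y$ in $|s|<\sigma$ are $s_1,\dots,s_m$ with $m\le L$.

*A lower bound on $f_y$.* Let
$$b_i(s)=\frac{\sigma(s-s_i)}{\sigma^2-\bar s_is},\qquad \phi=\frac{f_y}{\prod_i b_i}.$$
The function $\phi$ has no zeros in $|s|<\sigma$, and $|\phi(0)|\ge|f_y(0)|\ge1/2$. Since $|f_y|\le H$ and $|b_i|=1$ on $|s|=\sigma$, we have $|\phi|\le H$ in this disc. Harnack's inequality for $\log(H/|\phi|)$ gives, for $|s|\le\sigma/2$,
$$|\phi(s)|\ge|\phi(0)|^3/H^2\ge|\phi(0)|/(4H^2).$$
For such $s$ we also have $|b_i(s)/b_i(0)|\ge\frac23|1-s/s_i|$. Therefore
$$|f_y(s)|\ge\frac1{8H^2}\prod_{i=1}^m\frac23\Big|1-\frac s{s_i}\Big|\qquad(|s|\le\sigma/2).\tag{9}$$

*The estimated root.* Since $m\le L$, we can choose two circles:

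- one centered at $s_1$, with radius in $[r^4|s_1|/2,\,r^4|s_1|]$, at distance at least $r^4|s_1|/(8L)$ from every $s_i$;
- one centered at 0, with radius in $[\sigma/4,\sigma/2]$, at distance at least $\sigma/(16L)$ from every $s_i$.

In each case the forbidden radii cover at most half of the interval. On both circles $|1-s/s_i|\ge r^4/(17L)$ for all $i$, so (9) gives $|f_y|>\delta$.

By Rouché's theorem, $\hat f_y$ has at most $L$ roots inside the second circle, and one of them, $\hat s$, lies inside the first. Thus $-1/\hat s\in\mathcal L(y)$ and $|\hat s/s_1-1|\le r^4$. With (8), this gives $|-1/\hat s-U|\le3r^4|U|\le3n\Lambda r^4$. ∎

### B.2 From lists of roots to cumulants

Here a *cubic* is a polynomial of degree at most 3, and $\|q\|$ is its maximum modulus on the unit circle. A cubic bounded by $\eta$ at the four points $\pm1,\pm i$ has coefficients bounded by $\eta$, so its norm is at most $4\eta$.

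**Lemma B.1.** Attach a nonempty list of at most $L+1$ numbers to each $J$-th root of unity, and define cost as in Algorithm 1. Fix a cubic $p$ and numbers $\eta_1\ge40\eta_0>0$. Call a root of unity $\zeta$ *bad* if some cubic $q$ has
$$\operatorname{cost}(q)\le5\eta_0,\qquad|q(\zeta)-p(\zeta)|\le\eta_0,\qquad\|q-p\|>\eta_1.$$
Then the fraction of bad roots is $O\big(L^4((\eta_0/\eta_1)^{1/3}+1/J)\big)$.

**Proof.** At most $(L+1)^4$ cubics $q_0$ interpolate list elements at $\pm1,\pm i$. Every cubic of cost at most $5\eta_0$ is within $20\eta_0$ of one of them. So if $\zeta$ is bad, one of the differences $D=q_0-p$ has $|D(\zeta)|\le21\eta_0$ and $\|D\|\ge\eta_1/2$.

For $|\zeta|=1$ and any $a\in\mathbb C$,
$$\frac{|\zeta-a|}{1+|a|}\ge\frac13\min(|\zeta-a|,1).$$
Factoring $D$ gives $|D(\zeta)|\ge\|D\|\min(d,1)^3/27$, where $d$ is the distance from $\zeta$ to the nearest root of $D$. The lemma is trivial unless $\eta_0/\eta_1$ is below a small constant. In that case $d=O((\eta_0/\eta_1)^{1/3})$. Counting roots of unity near the at most three roots of each $D$ finishes the proof. ∎

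**Proof of Theorem 3.3.** Write $U=\sum_{j\ge1}U_j$ as a sum of homogeneous polynomials. Cauchy's estimate gives
$$|U_j(y)|\le n\Lambda(10\|y\|)^j.\tag{10}$$
Put $p^c(\zeta)=\sum_{j\le3}U_j(y^c(\zeta))$, $\eta_0=R^9\Lambda r^4$ and $\eta_1=\Lambda r^{7/2}$. We use five events, each of which contributes at most $1/R$ to the failure probability.

*Event 1: $\nu\ge\Lambda/R^2$.* Take a row $c$ of $K(T)$ containing an entry of modulus $\Lambda$. The density of $x_c$ is at most $1/(2\Lambda)$, so $|x_c|\ge\Lambda/R$ except with probability $1/R$. Also $\rho_c\ge1/R$.

*Event 2: $\|\xi\|,\|\xi^\circ\|\le R-1$.* This fails with probability at most $6ne^{-(R-1)^2}$. When it holds, every queried point has norm at most $2Rr\le1/20$.

*Event 3: $|U_1(\xi)|\ge\nu/R$.* Given $h$, the variable $U_1(\xi)$ is a complex Gaussian of variance at least $\nu^2$. So this fails with probability at most $1/R^2$.

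*Event 4: $|\hat f_y-f_y|\le\delta$ on the unit disc at every queried $y$.* Condition on $h,\xi,\xi^\circ$ satisfying Event 2. The terms of length $m$ in (3) have total coefficient mass at most $e^T(T+4)^m/m!$. We use Lemma 2.3 for $m\le\ell$, and $1\le2^{m-\ell}$ for $m>\ell$, to get
$$\mathbb E\sup_{|s|\le1}|\hat f_y-f_y|\le e^{3T+8}\Big(O\big(\sqrt{(\ell+B)/N}\big)+2^{-\ell}\Big).$$
Both $T$ and $\ln(1/\delta)$ are $O((L+1/\Delta)\ln R)$. Our choice of $\ell$ and $N$ makes the bound at most $\delta/(RJ(n+1)^3)$. Apply Markov's inequality and a union bound.

*Event 5: for every $c$, the point $\zeta=1$ is not bad for $p^c$ and the lists $\mathcal L(y^c(\cdot))$.* Condition on the stream and on $h$, so that $\mathcal L$ and $U$ are fixed functions.

First take $c=(0,0,0)$. The vectors $\xi+\xi^\circ$ and $\xi-\xi^\circ$ are independent circular Gaussians. Multiplying the second by a $J$-th root of unity preserves their joint law, and rotates both the lists and $p^c$. Hence the probability that 1 is bad equals the expected fraction of bad roots. By Lemma B.1, this is at most $R^{O(1)}r^{1/6}$.

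For general $c$, the density of $\xi^c$ relative to that of $\xi^\circ$ has second moment at most $e^6$. By Cauchy–Schwarz, the probability that 1 is bad is at most $R^{O(1)}r^{1/12}$. For large $C$, a union bound over $c$ gives $1/R$.

Now assume all five events. By (10),
$$|U(r\xi)|\ge r\Lambda/R^3-R^{O(1)}\Lambda r^2\ge\Lambda r^4.$$
Lemma 3.2 therefore supplies a nonzero $\omega\in\mathcal L(r\xi)$ within $3n\Lambda r^4$ of $U(r\xi)$. Fix any such $\omega$.

By Lemma 3.2 and (10), each queried list has an element whose distance from $p^c(\zeta)$ is at most
$$3n\Lambda r^4+2n\Lambda(20Rr)^4\le\eta_0.$$
At $\zeta=1$ we may take this element to be $\omega$. Interpolating these elements at $\pm1,\pm i$ gives an admissible cubic within $4\eta_0$ of $p^c$, and its cost is at most $5\eta_0$. So $\operatorname{cost}(q^c)\le5\eta_0$ as well. Event 5 now gives $\|q^c-p^c\|\le\eta_1$.

By (10), the coefficient $[\zeta^j]p^c$ differs from $(r/2)^jU_j(\xi-\xi^c)$ by at most $R^{O(1)}\Lambda r^{j+1}$. Hence, for $j\le3$,
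$$\Big|(2/r)^j[\zeta^j]q^c-U_j\big(\xi-\xi^\circ+(\mathbf e_{c_1},\mathbf e_{c_2},\mathbf e_{c_3})\big)\Big|\le R^{O(1)}\Lambda r^{1/2}.$$
The mixed difference of a degree-$j$ polynomial in $j$ distinct variables equals the coefficient of their product. The table for $\omega$ thus has error at most $R^{O(1)}\Lambda r^{1/2}\le r^{1/4}\nu$.

Finally, the algorithm computes at most $J(n+1)^3$ polynomials of degree at most $\ell$. Each uses at most $(\ell+1)^5$ empirical averages. For each pair $(\omega,c)$ it tests at most $(L+1)^3$ cubics. The total time is $R^{O(L+1/\Delta)}$. ∎

## C Details for Section 4

**Proof of Lemma 4.1.** Let $a$ maximize $|\hat U(a)|$, and divide $\hat U$, $U$ and $x$ by $\hat U(a)$. Equations (5) and (6) still hold. Now the errors are $O(\eta)$, $U(a)=1+O(\eta)$, and $|U(c)|\le2$ for all $c$.

For a word $u$ ending in $c$ we have $M(u)\le\rho_c$, so
$$|M_x(u)|\le|U(c)|.\tag{11}$$
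With (5) and (6), this shows that $U(u)=O(1)$ for $|u|\le3$. In the formulas below we substitute estimates for exact values, and take real parts when estimating real quantities.

*Recovering $\rho_c$.* Let $\tau=W_{cc}$. Then $M_x(cc)=\tau U(c)$ and $M_x(ccc)=\tau^2U(c)$, so
$$U(cc)=(\tau-2\rho_c)U(c),\qquad U(ccc)=(\tau^2-6\rho_c\tau+6\rho_c^2)U(c).$$
Call these two multipliers $m_2$ and $m_3$. If $|\hat U(c)|\ge\eta^{1/2}$, division gives both to within $O(\eta^{1/2})$. Since $\tau\ge0$,
$$\tau=\sqrt{\max(0,\,3m_2^2-2m_3)},\qquad\rho_c=(\tau-m_2)/2.$$
This gives $\rho_c$ to within $O(\eta^{1/4})$. If instead $|\hat U(c)|<\eta^{1/2}$, then (5) for the word $ac$, together with (11), gives $\rho_c=-U(ac)+O(\eta^{1/2})$.

*Recovering $F_{cd}$.* Equation (5) now gives $M_x(cd)$ to within $O(\eta^{1/4})$. If $|\hat U(d)|\ge\eta^{1/8}$, the identity $F_{cd}U(d)=\rho_dM_x(cd)$ gives $F_{cd}$ to within $O(\eta^{1/8})$.

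Otherwise, put
$$Z_c=-U(acd)-U(ac)\rho_d-U(ad)\rho_c-U(cd)\rho_a,$$
which we know to within $O(\eta^{1/4})$. By (6) with $b=a$, and by (11),
$$F_{cd}+U(c)F_{ad}=Z_c+O(\eta^{1/8}).$$
Taking $c=a$ gives $F_{ad}=Z_a/2+O(\eta^{1/8})$. Hence $F_{cd}=Z_c-U(c)Z_a/2+O(\eta^{1/8})$ for every $c$. ∎

**Proof of Theorem 4.2.** Run Algorithm 1, and apply the procedure of Lemma 4.1 with $\eta=r^{1/4}$ to each table. Output
$$\hat S=\{c:\hat\rho_c\ge1/(2B)\},\qquad\hat w=\sum_{c\in\hat S}\hat\rho_c,\qquad\hat P_{cd}=\frac{\hat F_{cd}}{\hat w\hat\rho_c}\quad(c,d\in\hat S).$$
For the accurate table, $\hat\rho$ and $\hat F$ have error $O(r^{1/32})$. Since $\rho_c\ge1/B$ on $S$, for large $C$ we get $\hat S=S$, and the remaining errors are at most $R^{O(1)}r^{1/32}\le\epsilon$. The failure probability is at most $5/R\le\epsilon$. ∎

**Proof of Corollary 4.3.** There are at most $B$ regular sources, since each has rate at least $1/B$. Let $G$ now denote the law of the stream. It is the shuffle product of the series $M_j$ of these sources and the series of the i.i.d. source. For each $j$ it has the form $M_j\star Q_j$, with $Q_j$ of rate $1-w_j$.

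In $t$ steps, source $j$ moves $n_j\sim\mathrm{Bin}(t,w_j)$ times. From any start, the joint state is then within total variation distance
$$\sum_j\mathbb E\,2^{-\lfloor n_j/B\rfloor}\le2Be^{-t/(2B^2)}$$
of stationarity. Summing covariances shows that Lemma 2.3 holds for this $G$, with $B^3$ in place of $B$. The proof of Theorem 3.3 therefore applies to all the sources with the same function $f_y$. Its events hold for all of them with probability at least $1-5B/R\ge1-\epsilon$. In that case every source has an $\epsilon$-close candidate.

Conversely, take a nonzero $\omega=-1/\hat s\in\mathcal L(r\xi)$. Then $|f_{r\xi}(\hat s)|\le\delta$ and $|\hat s|\le\sigma/2$. By (9), some zero $s_i$ of $f_{r\xi}$ in $|s|<\sigma$ has $|\hat s/s_i-1|\le r^4$. The factor of the i.i.d. source is an exponential and has no zeros. So $s_i$ is the unique small zero of some regular source, and (8) puts $\omega$ within $3n\Lambda r^4$ of that source's $U(r\xi)$. The proof of Theorem 3.3 applies to any such $\omega$, so the resulting candidate is $\epsilon$-close to that source. ∎

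## D Details for Section 5

We use the alphabet $\{-1,+1\}$. The *chain with eigenvalue $\lambda$* repeats its last symbol with probability $(1+\lambda)/2$. A guarantee for every fixed host extends to independent random hosts by averaging.

**Proof of Theorem 5.1.** Put $\beta=(1-w)/L$ and $\alpha=w-\beta$. The hypothesis says $0<w<2\beta$, so $|\alpha|<\beta$.

Let $M^\lambda$ be the rate-$w$ series of the chain with eigenvalue $\lambda$. For real $t$, let $E_t(u)=(t/2)^{|u|}$, so that $E_t\star E_{t'}=E_{t+t'}$. We first show that
$$Q^\lambda=M^\lambda\star E_{-\alpha}$$
is a series of rate $\beta$ when $|\lambda|$ is small.

Let $\tilde M(u)$ be $M^\lambda(u)$ times the last symbol of $u$, with $\tilde M(\emptyset)=0$. Put $V=\tilde M\star E_{-\alpha}$. For a symbol $c$ we have
$$2M^\lambda(uc)=w\big(M^\lambda(u)+\lambda c\tilde M(u)\big),\qquad\tilde M(uc)=cM^\lambda(uc).$$
Splitting each shuffle according to which factor receives the last symbol gives
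$$2Q^\lambda(uc)=\beta Q^\lambda(u)+w\lambda c\,V(u),\qquad 2V(uc)=wc\,Q^\lambda(u)+(w\lambda-\alpha)V(u).$$
In particular, $\sum_cQ^\lambda(uc)=\beta Q^\lambda(u)$.

Let $D=2w/(\beta-|\alpha|)$, and suppose $|\lambda|\le1/(D(1+D))$. Then
$$w+w|\lambda|D+|\alpha|D\le D(\beta-w|\lambda|D).$$
By induction on $|u|$, the recurrences give $Q^\lambda(u)>0$ and $|V(u)|\le DQ^\lambda(u)$. So $Q^\lambda$ has rate $\beta$ and describes a process.

Choose distinct negative $\lambda_0,\dots,\lambda_L$ in this range. By Lemma 2.2, the corresponding sources are $(w,B)$-regular for some $B$. As the host for source $j$, take the uniform interleaving of independent processes with series $Q^{\lambda_i}$, $i\ne j$. Their total rate is $L\beta=1-w$. The law of the resulting stream is
$$M^{\lambda_0}\star\cdots\star M^{\lambda_L}\star E_{-L\alpha},$$
which does not depend on $j$. ∎

**Proof of Theorem 5.2.** Put $p=k!/(4k)^k$ and $t_0=p/(4k)$. For $t\in[-t_0,t_0]^k$, interleave $k$ chains of rate $1/k$ with eigenvalues $-1/4+t_j$. Each is $(1/k,16k)$-regular.

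We realize a step of chain $j$ as follows. With probability $1/2$ it resets to a uniform symbol. Otherwise it repeats its last symbol with probability $1/4+t_j$.

Divide time into blocks of $k$ steps. Say that a block *regenerates* if every chain is selected once in it and resets to $+1$. This has probability $p$ from any state. Cutting after each regenerating block splits the stream into independent pieces.

Let $\mu_t$ be the law of any one piece. The probability of each string is a symmetric polynomial in $t$, so $\mu_t$ extends to complex $t$. For $\|t\|\le t_0$, the outcomes of one step have total absolute weight at most $1+t_0$. The non-regenerating outcomes of a block therefore have total absolute weight at most $(1+t_0)^k-p\le1-p/2$. Hence
$$\|\mu_t\|_1\le p\sum_{j\ge0}(1-p/2)^j=2.$$

Let $v(\theta)_j=\cos(\theta+2\pi j/k)$ for $j\in[k]$. The power sums of $v(\theta)$ of degree below $k$ do not depend on $\theta$. The same is then true of every symmetric polynomial of degree below $k$. So the $\ell_1$-valued analytic function
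$$\zeta\mapsto\mu_{\zeta v(\theta)}-\mu_{\zeta v(\theta')}$$
vanishes to order at least $k$ at 0. Its norm is at most 4 on $|\zeta|\le t_0$. By the Schwarz lemma, its norm at $\zeta=\eta\in(0,t_0]$ is at most $4(\eta/t_0)^k$. The first $N$ symbols are determined by the first $N$ pieces, so their laws under $\eta v(\theta)$ and $\eta v(\theta')$ are within $2N(\eta/t_0)^k$ in total variation.

Take $c_k=t_0/6$ and $\eta=6L\epsilon$. Regard chain $k$, whose eigenvalue is $-1/4+\eta\cos\theta$, as the source and the other chains as the host. Choose $2L$ values of $\theta$ whose cosines are at least $1/L$ apart. The transition matrices of these sources are at least $3\epsilon$ apart, so a list of size $L$ is successful for at most half of them.

Under the first of these $2L$ laws, some source is thus found with probability at most $1/2$. Under its own law, it is found with probability at most $1/2+2N(\eta/t_0)^k$. Success with probability $3/4$ forces $N\ge\frac18\big(c_k/(L\epsilon)\big)^k$. ∎
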